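# Exponential Lower Bounds for Extended Resolution and Extended ASP Tableaux with Symmetric Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for proofs with an extension rule, under the restriction that the added rules respect symmetries of the program. The extension may have any depth and may use recursion, stratified negation and arbitrary non-recursive Boolean gates. The proof itself need not be symmetric.

Consider a normal logic program with at most $n^{1/15}$ variables per rule, grounded over $n$ interchangeable objects, that is satisfiable for some number of objects within $n^{1/15}$ of $n$. For large $n$, every resolution refutation of its completion and loop formulas has length at least $2^{n^{1/15}}$ if its extension is invariant under the even permutations of the objects. With a smaller exponent, the bound also holds when unrestricted rules of constant depth are added on top.

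For the pigeonhole program, which has $n!\,(n+1)!$ symmetries permuting pigeons and holes, we obtain a threshold. An extension preserving $n!$ of them gives polynomial-length refutations, whereas preserving any group of order at least $(n!)^{1+\varepsilon}$, for fixed $\varepsilon>0$, forces length $2^{n^{\Omega(1)}}$. Under the same $n!$ symmetries, Extended ASP Tableaux need length $2^{\Omega(\sqrt{n\log n})}$.

**Keywords:** answer set programming, extension rule, Extended Resolution, proof complexity, symmetry

## 1 Introduction

In answer set programming (ASP), a problem is described by rules with variables, and a solver searches for a stable model of their ground instances. On an unsatisfiable program, a run of the solver amounts to a proof. Backtracking solvers such as smodels (Simons et al. 2002) produce ASP tableaux (Gebser and Schaub 2006). Conflict-learning solvers such as clasp produce resolution proofs from the completion and the loop formulas (Gebser et al. 2012). Lower bounds on proof length therefore limit these algorithms under every heuristic.

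A modeller can try to escape such bounds by adding redundant rules. Järvisalo and Oikarinen (2008) formalized this possibility as Extended ASP Tableaux. They showed that on tight programs the calculus is polynomially equivalent to Extended Resolution (Tseitin 1968), for which, to our knowledge, no superpolynomial lower bound has been proved. In particular, the pigeonhole program is hard for Resolution (Haken 1985) but becomes easy with an extension based on that of Cook (1976). They conjectured that the extension rule could be used more systematically by exploiting the structure of particular problem domains.

Cook's extension numbers the pigeons and the holes and removes them one by one. This numbering is not part of the problem. Rules that express only the structure of the problem, such as rules defining reachability or counting occupied holes, treat interchangeable objects alike. Such rules are expressive: symmetric circuits of polynomial size with threshold gates compute everything definable in fixed-point logic with counting (Anderson and Dawar 2017). This article asks whether they can replace Cook's extension, and how much symmetry a useful extension has to destroy.

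Our main result, Theorem 5.1, applies to programs with few variables per rule that become satisfiable when the number of interchangeable objects is changed slightly. For such programs, Resolution needs length $2^{n^{\Omega(1)}}$ with every extension that is symmetric in those objects. There is no restriction on the depth of the extension or on the arity of its atoms, and the refutation may use the new atoms asymmetrically.

For the pigeonhole program we then determine how many symmetries an extension can keep if it is to give polynomial-length refutations. The answer is $(n!)^{1+o(1)}$ (Theorem 5.4). The upper bound is a refutation whose extension only squares a relation repeatedly and orders neither the pigeons nor the holes. No extension with the same symmetries gives short tableaux (Corollary 5.7). Thus the equivalence of Extended ASP Tableaux and Extended Resolution fails when extensions must be symmetric.

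The proofs build on several earlier ideas. Lower bounds for extensions of constant depth correspond to those for bounded-depth Frege systems (Ajtai 1994; Pitassi et al. 1993; Krajíček et al. 1995). Transporting a model of nearby size along a fictitious bijection is known in that setting; see Krajíček (2011). Our switching lemma is a variant of the one for matchings, proved by the encoding method (Razborov 1995; Beame 1994). Infinite models were used for tree-like lower bounds by Riis (2001) and Krajíček (2004), and supports are the standard tool for symmetric circuits (Anderson and Dawar 2017; Dawar and Wilsenach 2020). The step added here is to evaluate an entire symmetric extension in a model of the wrong size, consistently with all its loop formulas and gate clauses. This step loses nothing as the depth grows.

Dawar et al. (2025) study symmetric proofs in the algebraic Ideal Proof System and suggest the pigeonhole principle as a candidate for lower bounds. Their system is different, and we do not settle that question. Our restriction also differs from the symmetry rule of Krishnamurthy (1985), which strengthens Resolution.

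Section 2 contains preliminaries, and Section 3 defines the proof systems. The evaluation of symmetric extensions is developed in Section 4 and applied in Section 5.

## 2 Preliminaries

### 2.1 Normal Logic Programs and Stable Models

A *normal logic program* $P$ is a set of rules $h\leftarrow B$. The head $h$ is an atom or $\bot$, and the body $B$ is a finite set of literals $a$ or ${\sim}a$. We write $B^+$ for the atoms occurring positively in $B$. The *external bodies* of a set $U$ of atoms are
$$\mathsf{eb}(U)=\{B\mid (h\leftarrow B)\in P,\ h\in U,\ B^+\cap U=\emptyset\}.$$

A model $M$ of $P$ is *stable* if it is the least model of the reduct $P^M$ (Gelfond and Lifschitz 1988), and $P$ is *satisfiable* if it has a stable model. We use the following consequence, which also holds for infinite programs. Every $a\in M$ is derived at a finite *stage*, by a rule $a\leftarrow B$ such that $B$ is true in $M$ and all atoms of $B^+$ have earlier stages.

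The pigeonhole program $\mathrm{PHP}^{n+1}_n$ of Järvisalo and Oikarinen (2008) has pigeons $1,\dots,n+1$ and holes $1,\dots,n$. Let $B_i=\{{\sim}p_{i,1},\dots,{\sim}p_{i,n}\}$. For all pigeons $i\ne i'$ and holes $j$, the program contains
$$\bot\leftarrow B_i,\qquad \bot\leftarrow p_{i,j},p_{i',j},\qquad p_{i,j}\leftarrow{\sim}p'_{i,j},\qquad p'_{i,j}\leftarrow{\sim}p_{i,j}.$$

### 2.2 Programs over Interchangeable Objects

A *schema* $\Pi$ is a finite set of normal rules with variables and without constants or function symbols. Side conditions $X\ne Y$ are allowed, and every variable of a rule must occur in one of its atoms. The *width* of $\Pi$ is the largest number of variables in a rule. The set of ground instances over a set $W$ is denoted by $\Pi[W]$.

The number of predicates is unrestricted. Objects outside $W$, together with any order or facts on them, can therefore be absorbed into predicate names.

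**Example 2.1.** Obtain $\widehat{\mathrm{PHP}}$ from $\mathrm{PHP}^{n+1}_n$ by replacing each rule $\bot\leftarrow B_i$ with $\bot\leftarrow{\sim}s_i$ and the rules $s_i\leftarrow p_{i,j}$ for all $j$. This program has the form $\Pi[W]$, with $\Pi$ of width at most 2, in three ways.

- (a) Let $W$ be a set of pigeons. The program becomes satisfiable when one element is removed from $W$.
- (b) Identify the holes with a disjoint union $(W\times J)\cup F$, where $J\neq\emptyset$, and read $p_{i,(w,z)}$ as $p_{i,z}(w)$. The program becomes satisfiable when one element is added to $W$.
- (c) Let $W=\{1,\dots,n\}$ stand both for the holes and for the first $n$ pigeons, with separate predicates for the last pigeon. No finite grounding is satisfiable. The grounding over $\mathbb N$ is satisfiable: put the extra pigeon into hole $0$ and pigeon $i$ into hole $i+1$.

### 2.3 Permutation Groups

We write $\mathrm{Sym}(W)$ and $\mathrm{Alt}(W)$ for the symmetric and alternating groups on $W$. The following facts are used.

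- **(G1)** If finite sets $A$ and $B$ intersect and have at least three elements each, then $\mathrm{Alt}(A)$ and $\mathrm{Alt}(B)$ generate $\mathrm{Alt}(A\cup B)$. For $t\ge7$, the group $\mathrm{Alt}(t)$ is simple and its automorphisms are induced by $\mathrm{Sym}(t)$.
- **(G2)** Let $|W|=n\ge10$ and $1\le r\le n/4$. A subgroup of $\mathrm{Alt}(W)$ of index less than $\binom nr$ contains $\mathrm{Alt}(W\setminus X)$ for some $X$ with $|X|<r$ (Dixon and Mortimer 1996, Theorem 5.2A).
- **(G3)** A primitive group of degree $t$ that does not contain $\mathrm{Alt}(t)$ has order less than $4^t$ (Praeger and Saxl 1980).

## 3 Proof Systems with Symmetric Extensions

### 3.1 Extensions

We allow a wider class of extensions than Extended ASP Tableaux does. This makes the lower bounds stronger.

**Definition 3.1.** An *extension* $E$ of a program $P$ defines finitely many new atoms. Each is either a *rule atom*, defined by any number of rules, or a *gate* $q$, defined by an arbitrary Boolean function $f_q$ of other atoms, its *inputs*. It must be possible to give level 0 to the old atoms and positive levels to the new atoms so that

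- the positive body atoms of a new rule have at most the level of its head, and
- negated body atoms and inputs of gates have smaller levels than the atom being defined.

The *size* $|E|$ is the number of new atoms plus the number of new rules. An extension has *depth $d$* if it has no gates, uses only levels up to $d$, and all its body atoms have smaller levels than their heads.

Gates cover non-recursive aggregates. The extension rule of Järvisalo and Oikarinen gives the case without gates or recursion.

### 3.2 Refutations

The *variables* of $P\cup E$ are its atoms and its bodies. Reading ${\sim}a$ as $\neg a$, we take the following clauses, and any clause containing one of them, as *axioms*.

- **(A1)** $\neg B\vee l$, for each body $B$ and $l\in B$.
- **(A2)** $B\vee\bigvee_{l\in B}\neg l$, for each body $B$.
- **(A3)** $\neg B\vee h$, for each rule $h\leftarrow B$, where $h=\bot$ is omitted.
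- **(A4)** $\neg h\vee\bigvee_{B\in\mathsf{eb}(U)}B$, for each set $U$ of atoms other than gates and each $h\in U$.
- **(A5)** Every non-tautological clause over a gate $q$ and its inputs that follows from $q\leftrightarrow f_q$.

The axioms include the clausal completion and all loop formulas (Lin and Zhao 2004). By (A5), they also include every explanation that a propagator for a single gate could give. Each stable model of $P$ extends, level by level, to an assignment satisfying all axioms.

A *refutation of $P$ with $E$* is a resolution derivation of the empty clause from the axioms. Its *length* is the number of its clauses plus $|E|$. It is *tree-like* if each occurrence of a clause is used at most once.

For each deduction rule of ASP Tableaux, the premises together with the negated conclusion falsify an axiom. For the well-founded and loop rules, this axiom is (A4). Replacing deductions by cuts, as Järvisalo and Oikarinen do for tight programs, therefore turns an Extended ASP Tableaux proof into a tree-like refutation of linear length with the same extension.

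### 3.3 Symmetry

**Definition 3.2.** Let a group $G$ act on the atoms of $P$, preserving $P$. An extension $E$ is *$G$-invariant* if every element of $G$ can be continued to a permutation of the new atoms so that the rules and gate definitions of $E$ are mapped onto themselves. An extension of $\Pi[W]$ is *$W$-symmetric* if it is $\mathrm{Alt}(W)$-invariant. In that case, an element of $\mathrm{Alt}(W)$ together with such a continuation is called a *symmetry*.

For instance, a stratified non-ground extension has a $W$-symmetric grounding if it names no element of $W$ and compares such elements only for equality. It may use recursion, non-recursive counting, and arithmetic on the counts.

The next lemma lets us pass from $\mathrm{PHP}^{n+1}_n$ to the groundings of Example 2.1. Let $E_u=\{u_i\leftarrow B_i\mid 1\le i\le n+1\}$, where the $u_i$ are fresh atoms. This extension is invariant under all permutations of pigeons and of holes.

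**Lemma 3.3.** A refutation of $\mathrm{PHP}^{n+1}_n$ with $E$ of length $S$ yields a refutation of $\widehat{\mathrm{PHP}}$ with $E\cup E_u$ of length $O(n^2S)$. Tree-likeness is preserved.

*Proof.* The only missing axioms are the clauses $\neg B_i$. From (A3) and (A2) for the body $\{{\sim}s_i\}$ we derive $s_i$. Then (A4) for $\{s_i\}$ and (A1) give $\bigvee_jp_{i,j}$. Resolving with (A1) for $B_i$ gives $\neg B_i$. This derivation is tree-like and has $O(n)$ steps. ∎

## 4 Evaluating an Extension on Another Domain

Throughout this section, $E$ is a $W$-symmetric extension of $\Pi[W]$, where $|W|=n$. We fix an integer $k$, at least the width of $\Pi$, such that
$$2\le k\le n/4-1\qquad\text{and}\qquad |E|<\binom n{k+1}.$$
We also fix a set $V$ and a stable model $M$ of $\Pi[V]$, and put $N=\min(n,|V|)$. Each atom is given its least possible level, so that symmetries preserve levels.

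### 4.1 Supports and Conditions

A set $X\subseteq W$ *supports* a variable $x$ if every element of $\mathrm{Alt}(W\setminus X)$ continues to a symmetry that fixes $x$.

**Lemma 4.1.** Every variable $x$ has a support of size at most $k$, and among these there is a least one, $X(x)$. For every symmetry $\sigma$ we have $X(\sigma x)=\sigma X(x)$. If $x$ belongs to $\Pi[W]$, then $X(x)$ is the set of elements occurring in $x$.

*Proof.* A variable of $\Pi[W]$ is supported by the elements occurring in it. The orbit of any other variable $x$ has at most $|E|$ members. The symmetries fixing $x$ thus induce a subgroup of $\mathrm{Alt}(W)$ of index at most $|E|$, and (G2) gives a support of size at most $k$.

By (G1), the intersection of two such supports is a support. This gives the least support, and its uniqueness gives $X(\sigma x)=\sigma X(x)$.

Finally, suppose that $w$ occurs in a variable $x$ of $\Pi[W]$ but $w\notin X(x)$. Take a 3-cycle through $w$ and two elements that neither occur in $x$ nor lie in $X(x)$. It moves $x$, which is a contradiction. ∎

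A *condition* is a partial injection from $W$ to $V$, viewed as a set of pairs. Two conditions are *compatible* if their union is a condition. A condition *covers* $x$, and the literals of $x$, if its domain contains $X(x)$. For a symmetry $\sigma$, we write $\alpha\sigma$ for the condition $w\mapsto\alpha(\sigma w)$.

**Lemma 4.2.** Suppose that conditions $\gamma$ and $\beta$ cover $x$ and agree on $X(x)$, and that $|\gamma|+|\beta|\le n-2$. Then there are a symmetry $\sigma$ fixing $x$ and a condition $\gamma'\supseteq\gamma$ such that $\gamma'\sigma\supseteq\beta$ and $|\gamma'|\le|\gamma|+|\beta|$.

*Proof.* Extend $\gamma$ to a condition $\gamma'$ whose range is the union of the two ranges. The partial injection $\gamma'^{-1}\beta$ is the identity on $X(x)$. It is undefined on at least two points, so it extends to an even permutation of $W$. Continue this permutation to a symmetry fixing $x$. ∎

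### 4.2 Values

We define a value $[x]_\alpha\in\{0,1\}$ whenever $\alpha$ covers $x$, and put $[\neg x]_\alpha=1-[x]_\alpha$. The values will satisfy
$$[x]_\alpha\text{ depends only on }\alpha|_{X(x)},\qquad\text{and}\qquad[\sigma x]_\alpha=[x]_{\alpha\sigma}\text{ for every symmetry }\sigma.\tag{1}$$

- **(D1)** For an atom $a$ of $\Pi[W]$, let $[a]_\alpha=1$ iff $\alpha(a)\in M$.
- **(D2)** For a body $B$, let $[B]_\alpha=1$ iff $[l]_\beta=1$ for all $l\in B$ and all $\beta\supseteq\alpha|_{X(B)}$ covering $l$.
- **(D3)** For a rule atom $p$, let $[p]_\alpha=1$ iff $[B]_\beta=1$ for some rule $p\leftarrow B$ and some $\beta\supseteq\alpha|_{X(p)}$ covering $B$.

The levels are treated in increasing order. On each level the gates come first. For now they may receive any values satisfying (1); Section 5 makes two specific choices.

Clauses (D2) and (D3) are monotone in the values of the rule atoms of the current level. We take their least solution, obtained by iteration from the all-zero values, transfinitely if necessary. By Lemma 4.1 and induction, (1) holds at every stage of the iteration. For a body of $\Pi[W]$, clause (D2) gives the truth value of $\alpha(B)$ in $M$.

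If $a$ is an atom other than a gate and $[a]_\alpha=1$, the *rank* of $(a,\alpha)$ is a pair consisting of the level of $a$ and a stage. For a rule atom, this is the stage at which the value became 1. For an old atom, it is the stage of $\alpha(a)$ in $M$. Ranks are ordered lexicographically.

A condition $\gamma$ *falsifies* a literal $l$ if $[l]_\alpha=0$ for all $\alpha\supseteq\gamma$ covering $l$. It falsifies a clause if it falsifies all its literals. Both properties pass to larger conditions.

**Lemma 4.3.** No condition $\gamma$ with $|\gamma|\le N-5k$ falsifies an axiom (A1)–(A4).

*Proof.* For (A1) and (A3), extend $\gamma$ to cover the variables of the clause. Then (A1) is true by (D2), and (A3) for a new rule is true by (D3). An old rule is mapped to a rule of $\Pi[V]$, which holds in $M$.

Suppose that $\gamma$ falsifies (A2). Extend it by at most $k$ pairs to cover $B$, so that $[B]_\gamma=0$. By (D2), there are $l\in B$ and $\beta\supseteq\gamma|_{X(B)}$ with $[l]_\beta=0$, and by (1) we may take $|\beta|\le2k$. Lemma 4.2 gives $\gamma'\supseteq\gamma$ and $\sigma$ with $\sigma B=B$ and
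$$[\sigma l]_{\gamma'}=[l]_{\gamma'\sigma}=0.$$
But $\sigma l\in B$, so $\gamma$ falsifies $\neg\sigma l$. This is a contradiction.

Suppose that $\gamma$ falsifies (A4). Since it falsifies $\neg h$, there are pairs $(u,\alpha)$ with $u\in U$, $\alpha\supseteq\gamma$ and $[u]_\alpha=1$. Choose one of least rank, with $|\alpha|\le|\gamma|+k$. We claim that there are a rule $u\leftarrow B$ and a condition $\alpha'\supseteq\alpha$ of size at most $|\gamma|+3k$ such that

- $[B]_{\alpha'}=1$, and
- each atom of $B^+$ is true, with rank smaller than that of $(u,\alpha)$, under every extension of $\alpha'$ covering it.

If $u$ is old, take the rule of $\Pi[V]$ that derives $\alpha(u)$. Extend $\alpha$ so that its range contains the at most $k$ elements of this rule, and pull the rule back to $W$.

If $u$ is new, take the rule $u\leftarrow B_0$ and the condition $\beta$, with $|\beta|\le2k$, that first made $[u]_\alpha=1$. Apply Lemma 4.2 to $\alpha$, $\beta$ and $u$, obtaining $\alpha'$ and $\sigma$, and put $B=\sigma B_0$. Since $\sigma u=u$, the rule $u\leftarrow B$ is in $E$. The claim follows because (1) holds at every stage.

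As $[B]_{\alpha'}=1$, the condition $\gamma$ does not falsify $B$, so $B\notin\mathsf{eb}(U)$. Hence $B^+$ contains an atom of $U$. Extending $\alpha'$ to cover this atom contradicts the minimality of the rank. ∎

It remains to prepare for (A5). A condition $\gamma$ *decides* a gate $q$ *as* $b$ if $f_q=b$ under every assignment to the inputs that makes false all input literals falsified by $\gamma$.

**Lemma 4.4.**

(i) Deciding passes to larger conditions, and $\gamma\sigma$ decides $q$ as $b$ iff $\gamma$ decides $\sigma q$ as $b$.

(ii) If at least $k$ elements of $V$ lie outside the range of $\gamma$, then $\gamma$ does not decide $q$ both as 0 and as 1.

(iii) If $\gamma$ covers $q$ and falsifies an axiom (A5) of $q$, then $\gamma$ decides $q$ as $1-[q]_\gamma$.

*Proof.* Part (i) follows from the definition and (1).

In (ii), $\gamma$ can be extended to cover any one input. It therefore falsifies at most one literal of each input, so some assignment is admitted in the definition of deciding.

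In (iii), the axiom is not a tautology, so it contains a literal asserting $q=b$ for some $b$. Falsity of its other literals implies $f_q=b$, and falsity of this literal gives $[q]_\gamma=1-b$. ∎

## 5 Proof Complexity

We now apply the evaluation to

- prove the general lower bound for Resolution with symmetric extensions,
- determine how many symmetries an extension of the pigeonhole program can keep, and
- separate Extended ASP Tableaux from Extended Resolution under symmetry.

### 5.1 A Model of Nearby Size Implies Hardness

**Theorem 5.1.** Let $d\ge0$ be an integer and $\delta=5^{-(2d+1)}/3$. The following holds for all $n$ that are sufficiently large in terms of $d$. Let $\Pi$ be a schema of width at most $n^\delta$, let $|W|=n$, and suppose that $\Pi[V]$ is satisfiable for some $V$ with $\big||V|-n\big|\le n^\delta$. Let $E$ be a $W$-symmetric extension of $\Pi[W]$, and let $E'$ be any extension of $\Pi[W]\cup E$ of depth $d$. Then every refutation of $\Pi[W]$ with $E\cup E'$ has length at least $2^{n^\delta}$.

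For $d=0$ the extension $E'$ is empty and $\delta=1/15$.

We first prove the switching lemma. A condition *kills* a set $\mathcal T$ of conditions if it is incompatible with every member of $\mathcal T$. As before, $N=\min(n,|V|)$.

**Lemma 5.2.** Let $\big||V|-n\big|\le k\le\ell\le L/2$, and let $\rho^0$ be a condition of size $N-L$. Let every member of $\mathcal T$ have at most $2k$ pairs outside $\rho^0$. Choose $\rho\supseteq\rho^0$ of size $N-\ell$ uniformly at random. With probability at least $1-(64k\ell^4/L)^k$, the following holds:

> every $\pi\supseteq\rho$ of size at most $N-2k$ that kills $\mathcal T$ is compatible with a condition that kills $\mathcal T$ and extends $\rho$ by at most $2k$ pairs.

*Proof.* Let $R_j$ be the set of extensions of $\rho^0$ of size $N-j$. For $1\le j\le\ell$,
$$\frac{|R_{j-1}|}{|R_j|}=\frac{(n-N+j)(|V|-N+j)}{L-j+1}\le\frac{\ell(\ell+k)}{L-\ell}\le\frac{4\ell^2}L .$$
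It thus suffices to encode each failing $\rho$ by a member of $R_{\ell-k}$ and one of $(16k\ell^2)^k$ strings. We regard $W$ and $V$ as disjoint, and fix an order on $\mathcal T$.

*Encoding.* Let $\pi$ witness the failure of $\rho$, and put $\rho_0=\rho$. In step $j=1,2,\dots$, let $T_j$ be the first member of $\mathcal T$ compatible with $\rho_{j-1}$, and put $\tau_j=T_j\setminus\rho_{j-1}$.

- If $|\tau_1|+\dots+|\tau_j|\ge k$, shorten $\tau_j$ to obtain equality and stop with $J=j$.
- Otherwise, enlarge $\pi$ so that every element occurring in $\tau_j$ occurs in $\pi$. Obtain $\rho_j$ from $\rho_{j-1}$ by adding the pairs of $\pi$ that contain these elements.

Fewer than $2k$ pairs are added to $\pi$ in total, so the enlargements are possible. Each $\rho_j$ is compatible with the original $\pi$ and has fewer than $2k$ pairs outside $\rho$. By the choice of $\pi$ it does not kill $\mathcal T$, so $T_{j+1}$ exists. Each $\tau_j$ is nonempty, because $\pi\supseteq\rho_{j-1}$ is incompatible with $T_j$.

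The elements of $\tau_j$ do not occur in $\rho_{j-1}$, and for $j<J$ they all occur in $\rho_j$. Hence
$$\rho^*=\rho\cup\tau_1\cup\dots\cup\tau_J\in R_{\ell-k}.$$
For each pair of each $\tau_j$ we record its position in $T_j\setminus\rho^0$ and whether it is the last pair of $\tau_j$. If $j<J$, we also record the partners of its two elements in $\rho_j$.

Such a partner occurs in $\rho_j$ but not in $\rho_{j-1}$. It therefore occurs in $\tau_j$ or is missing from $\rho^*$, and we record its position among these elements. They are all missing from $\rho$, so there are at most $\ell+k\le2\ell$ of them on each side. In total there are at most $2k\cdot2\cdot(2\ell)^2=16k\ell^2$ possibilities per pair.

*Decoding.* Put $\eta_j=\rho_{j-1}\cup\tau_j\cup\dots\cup\tau_J$, so that $\eta_1=\rho^*$. This condition is compatible with $T_j$: it contains $T_j$ if $j<J$, and it is contained in $\rho_{J-1}\cup T_J$ if $j=J$. Since it contains $\rho_{j-1}$, it is incompatible with all earlier members of $\mathcal T$. Thus $\eta_j$ determines $T_j$. The record then gives $\tau_j$ and, for $j<J$, the set $\rho_j\setminus\rho_{j-1}$, and hence $\eta_{j+1}$. Removing all $\tau_j$ from $\rho^*$ recovers $\rho$. ∎

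*Proof of Theorem 5.1.* Put $k=\lceil n^\delta\rceil$ and $t=2d+1$. Suppose that there is a refutation of length less than $2^{n^\delta}$. Then $|E|<2^k\le\binom n{k+1}$, so Section 4 applies to $\Pi[W]\cup E$.

Put $\ell_0=N$ and $\ell_j=\lfloor n^{5^{-j}}\rfloor$ for $1\le j\le t$. Starting with $\rho_0=\emptyset$, choose $\rho_j\supseteq\rho_{j-1}$ of size $N-\ell_j$ uniformly at random. Write $\rho=\rho_t$ and $\ell=\ell_t$. Then $\rho$ is a uniformly random condition of size $N-\ell$, and $\ell=(1+o(1))k^3$.

*Step 1: the gates.* Let $e=k+2$. Consider a gate $q$, a condition $\alpha$ with domain $X(q)$, and an $e$-element set $O\subseteq V$ disjoint from the range of $\alpha$. The conditions $\theta\supseteq\alpha$ with range $V\setminus O$ have size $|V|-e\le n-2$. Any two of them therefore differ by an even permutation fixing $X(q)$ pointwise.

By Lemma 4.4(i), if one of these conditions decides $q$ as $b$, then all do. We then say that $O$ has *type $b$* for $(q,\alpha)$. By Lemma 4.4(ii), a set has at most one type.

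Define $[q]_\alpha=1$ iff more than half of all $e$-element subsets of $V$ have type 1. This uses only values on lower levels, satisfies (1), and does not depend on $\rho$. Call $O$ *wrong* for $(q,\alpha)$ if it has type $1-[q]_\alpha$. At most half of the $e$-element sets are wrong.

Let $m=\lfloor\ell/e\rfloor=(1+o(1))k^2$. Choose disjoint $e$-element sets $O_1,\dots,O_m$ at random outside the range of $\rho$. They form a uniformly random sequence of disjoint $e$-element subsets of $V$. Given the earlier sets, $O_i$ is wrong for a fixed $(q,\alpha)$ with probability at most
$$\frac{1/2}{1-e\ell/|V|}\le\frac23.$$
There are at most $2^k|V|^k$ pairs $(q,\alpha)$. The probability that at least $m-3k$ of the sets are wrong for some pair is thus at most
$$2^k|V|^k\,m^{3k}(2/3)^{m-3k}=2^{O(k\log n)-\Omega(k^2)}=o(1).$$

Outside this event, no condition $\gamma$ extending $\rho$ by at most $2k$ pairs falsifies an axiom (A5). To see this, suppose that one does, and extend it by at most $k$ pairs to cover the gate $q$. By Lemma 4.4(iii) it decides $q$ as $1-[q]_\gamma$. At least $m-3k$ sets $O_i$ avoid its range. For each of them, $\gamma$ extends to a condition with range $V\setminus O_i$, so $O_i$ is wrong for $(q,\gamma|_{X(q)})$.

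*Step 2: the asymmetric part.* We arrange literals in layers, with a literal and its negation in the same layer.

- Layer 0 contains the literals of $\Pi[W]\cup E$.
- Layer $2i$ contains the atoms of level $i\ge1$ in $E'$. Such an atom is the disjunction of the bodies of its rules.
- Layer $2i+1$ contains $\neg B$ for each remaining body $B$ whose highest level in $E'$ is $i$, with $i=0$ if it has no atom of $E'$. This literal is the disjunction of the $\neg l$ with $l\in B$.
- Layer $t$ contains a formal literal $y_C$ for each clause $C$ of the refutation. It is the disjunction of the literals of $C$.

Thus there are fewer than $2^k$ disjunctions $y=\bigvee_il_i$, each over literals of lower layers.

We assign to each literal $l$ a set $\mathcal T(l)$ of conditions, its *terms*, and say that $\gamma$ *falsifies* $l$ if it kills $\mathcal T(l)$. For a literal of a variable $x$ in layer 0, the terms are the conditions with domain $X(x)$ that give it value 1. This agrees with the earlier meaning of falsifying. For a disjunction $y=\bigvee_il_i$ in layer $j$, let
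$$\mathcal T(y)=\bigcup_i\mathcal T(l_i),$$
and let $\mathcal T(\neg y)$ consist of the conditions that falsify $y$ and extend $\rho_j$ by at most $2k$ pairs. In particular, a condition falsifies $y$ iff it falsifies every $l_i$.

Every literal $l$ in a layer up to $j$ satisfies the following by construction.

- **(T1)** Its terms have at most $2k$ pairs outside $\rho_j$.
- **(T2)** Each term of $l$ falsifies $\neg l$.

We also need:

- **(T3)** No $\gamma\supseteq\rho_j$ with $|\gamma|\le N-2k$ falsifies both $l$ and $\neg l$.

This holds in layer 0, since $\gamma$ can be extended to cover $l$. For a disjunction $y$ in layer $j$, the set $\mathcal T(y)$ is fixed before $\rho_j$ is chosen. Since $\ell_{j-1}\ge\ell_j^5/2$, Lemma 5.2 shows that (T3) fails for $y$ with probability at most $(128k/\ell_j)^k\le4^{-k}$. The total failure probability is at most $2^{-k}$. We can therefore fix $\rho_1,\dots,\rho_t$ so that (T3) holds everywhere and the conclusion of Step 1 holds.

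*Step 3: the axioms.* We show that no $\gamma$ extending $\rho$ by at most $2k$ pairs falsifies an axiom. Step 1 covers (A5).

For (A1)–(A3) we can even allow $4k$ pairs. The axioms of $\Pi[W]\cup E$ are covered by Lemma 4.3, as $\ell\ge9k$. The others have the form $\neg l_i\vee y$ or $\neg y\vee\bigvee_il_i$ for a disjunction $y=\bigvee_il_i$. Falsifying the first form contradicts (T3) for $l_i$, and falsifying the second contradicts (T3) for $y$.

Suppose that $\gamma$ falsifies (A4). By (T3) it does not falsify $h$. Choose an atom $u\in U$ that $\gamma$ does not falsify, in the lowest possible layer.

If $u$ is defined in $E'$, then some body $B$ of a rule for $u$ is not falsified. So $B\notin\mathsf{eb}(U)$, and $B^+$ contains an atom $u'\in U$. This atom lies in a lower layer and is therefore falsified. Add to $\gamma$ a compatible term of $B$. By (T2), the result falsifies the axiom $\neg B\vee u'$, which we have just excluded.

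So $u$ belongs to the set $U_0$ of atoms of $U$ in layer 0. The rules for $U_0$ contain only atoms of layer 0, and hence $\mathsf{eb}(U_0)\subseteq\mathsf{eb}(U)$. Adding a compatible term of $u$ to $\gamma$ then falsifies (A4) for $u$ and $U_0$. This contradicts Lemma 4.3.

*Step 4: the refutation.* Call a clause of the refutation *false* if some condition extending $\rho$ by at most $2k$ pairs falsifies it. The empty clause is false, and no axiom is.

Let $\gamma$ show that a resolvent on $x$ is false. By (T3), $\gamma$ is compatible with a term of $x$ or of $\neg x$. By (T2), their union falsifies a premise $C$, and hence $y_C$. This union has at most $4k$ pairs outside $\rho$. By (T3), the set $\mathcal T(\neg y_C)$ is therefore nonempty, which means that $C$ is false.

Every false clause thus has a false premise. This is impossible in a finite refutation. ∎

**Example 5.3.** Theorem 5.1 applies to any schemas of bounded width that correctly encode, for the relevant nearby sizes of $W$, one of the following problems:

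- a perfect matching on $W$, when $|W|$ is odd;
- a Steiner triple system on $W$, when $|W|\not\equiv1,3\pmod6$;
- a Hamiltonian cycle in $K_{n,n+1}$, with $W$ as one side.

In each case, changing $|W|$ by at most 2 makes the problem solvable. The encoding need not be tight.

By Example 2.1(a,b) and Lemma 3.3, the theorem also applies to $\mathrm{PHP}^{n+1}_n$. If an extension is symmetric on some $m$ pigeons, or on some $m$ holes, then its refutations have length $\Omega(2^{m^{1/15}}/n^2)$. This holds even if the extension orders all other objects.

### 5.2 A Symmetry Threshold for the Pigeonhole Principle

The group $\Gamma_n=\mathrm{Sym}(n+1)\times\mathrm{Sym}(n)$ acts on $\mathrm{PHP}^{n+1}_n$ by permuting pigeons and holes. Let $\Delta_n$ be the subgroup that fixes pigeon $n+1$ and applies the same permutation to the other pigeons and to the holes. Its order is $n!$.

**Theorem 5.4.**

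(i) $\mathrm{PHP}^{n+1}_n$ has a polynomial-length refutation with a $\Delta_n$-invariant extension that uses neither gates nor recursion.

(ii) For all $\varepsilon>0$ and $d\ge0$ there is $c>0$ such that the following holds for large $n$. If $G\le\Gamma_n$ has order at least $(n!)^{1+\varepsilon}$, then every refutation of $\mathrm{PHP}^{n+1}_n$ with a $G$-invariant extension has length at least $2^{n^c}$. This remains true if any extension of depth $d$ is added on top.

The last part of the proof of (i) eliminates elements as in the resolution proof of the ordering principle (Stålmarck 1996). Its doubling of path lengths resembles the argument of Buss and Pitassi (1998) for the weak pigeonhole principle.

*Proof of Theorem 5.4 (i).* View $p_{a,b}$ as an edge from $a$ to $b$, and write $r^0_{a,b}=p_{a,b}$. For $0\le i<n$, $a\le n+1$ and $b,c\le n$, add the rules
$$r^{i+1}_{a,c}\leftarrow r^i_{a,c},\qquad r^{i+1}_{a,c}\leftarrow r^i_{a,b},\,r^i_{b,c}.$$
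This extension is $\Delta_n$-invariant. We read $r^i_{a,n+1}$ as the constant false and abbreviate $r^n_{a,a}$ by $z_a$. Thus $z_a$ says that $a$ lies on a cycle, and $z_{n+1}$ is false.

For $0\le i\le n$, $a,c\le n+1$ and $b,e\le n$, we derive the following clauses or subclauses of them, omitting tautologies:
$$r^i_{a,b}\to\textstyle\bigvee_{a'}p_{a',b},\tag{2}$$
$$p_{a,b}\wedge p_{c,e}\wedge r^i_{b,e}\to r^i_{a,c},\tag{3}$$
$$r^i_{a,b}\wedge z_b\to z_a,\tag{4}$$
$$z_a\vee\textstyle\bigvee_{i<b'\le n}r^i_{a,b'}.\tag{5}$$
Each family is derived by induction on $i$. Axiom (A4) for a singleton, together with (A1), lets us distinguish cases according to which body supports an atom $r^{i+1}_{a,b}$.

For (2), the base case is a tautology. In the step, every body of $r^{i+1}_{a,b}$ contains an atom $r^i_{a',b}$.

For (3) with $i=0$, the clause is a tautology if $c=b$. Otherwise it follows from the constraint on hole $e$. In the step, the body $\{r^i_{b,e}\}$ is handled directly by induction. For a body $\{r^i_{b,m},r^i_{m,e}\}$, clause (2) gives some $m'$ with $p_{m',m}$. Two applications of the induction hypothesis give $r^i_{a,m'}$ and $r^i_{m',c}$. If $m'=n+1$ or $c=n+1$, this case is contradictory. Otherwise we obtain $r^{i+1}_{a,c}$.

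For (4), the base case is (3) at level $n$ with $c=a$ and $e=b$. The step applies the induction hypothesis once or twice, according to the body.

For (5), the base case follows from the constraint $\bot\leftarrow B_a$. In the step, a disjunct $r^i_{a,b'}$ with $b'>i+1$ gives $r^{i+1}_{a,b'}$. If $r^i_{a,i+1}$ holds, we use (5) at level $i$ for pigeon $i+1$.

- Its disjuncts $z_{i+1}$ and $r^i_{i+1,i+1}$ both give $z_{i+1}$, and then (4) gives $z_a$.
- Any other disjunct $r^i_{i+1,b'}$ has $b'>i+1$ and gives $r^{i+1}_{a,b'}$.

There are $O(n^5)$ clauses, and each case distinction takes $O(n^2)$ resolution steps. For $i=n$ and $a=n+1$, clause (5) is empty. ∎

For part (ii) we need to find interchangeable objects inside an arbitrary large group.

**Lemma 5.5.** Let $0<\varepsilon<1$, let $|H|=n$ be sufficiently large, and let $K\le\mathrm{Sym}(H)$ have order at least $n^{\varepsilon n}$. Then $H$ can be identified with a disjoint union $(W\times J)\cup F$, where $J\ne\emptyset$ and $|W|\ge n^{\varepsilon/5}$, so that $K$ contains $\mathrm{Alt}(W)$ acting on the first coordinate and fixing $F$ pointwise.

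*Proof.* Put $b=\lceil4/\varepsilon\rceil$. On each orbit of $K$, choose an invariant partition into *blocks* of size at most $b$ that has no proper invariant coarsening with this size bound. If the orbit has more than one block, choose a minimal strictly coarser invariant partition, and call its classes *cells*. Each cell has more than $b$ points, and its stabilizer acts primitively on the blocks inside it.

Call a cell *large* if it has at least $n^{\varepsilon/4}$ blocks and this primitive group contains the alternating group. By (G3), the primitive group of any other cell with $t$ blocks has order at most $n^{\varepsilon t/4}$.

Let $K_1$ be the normal subgroup of $K$ whose elements fix every cell setwise, fix every block outside the large cells setwise, and permute the blocks of each large cell evenly. There are at most $\varepsilon n/4$ cells, so
$$|K:K_1|\le n^{\varepsilon n/4}\cdot n^{\varepsilon n/4}\cdot2^n .$$
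The subgroup $Z$ fixing all blocks setwise has order at most $b^n$. Hence $K_1/Z$ is nontrivial for large $n$. Let $L/Z$ be a minimal normal subgroup of $K_1/Z$.

By normality and (G1), the group that $K_1$ induces on the blocks of a large cell is trivial or alternating. The same then holds for $L/Z$, and by minimality each nontrivial action of $L/Z$ on a cell is faithful. So $L/Z\cong\mathrm{Alt}(t)$ for some $t\ge n^{\varepsilon/4}$, and by (G1) all these actions are equivalent to the natural one. Merging corresponding blocks gives sets $H_1,\dots,H_t$ that $L$ permutes as $\mathrm{Alt}(t)$. All other blocks are fixed setwise by $L$.

Choose a prime $s$ with $b<s\le2b$. It does not divide $|Z|$, so every $s$-cycle in $\mathrm{Alt}(t)$ has a preimage of order $s$ in $L$. Since $s>b$, this preimage fixes pointwise every block that it fixes setwise.

Take $\lfloor(t-1)/(s-1)\rfloor$ cycles $c_i$ of length $s$, any two of which share exactly the point 1. Let $g_i$ be preimages of order $s$, and let $W$ be the set of points moved by the $c_i$. Then $|W|\ge t-s\ge n^{\varepsilon/5}$. Commutators of powers of two different $c_i$ give a 3-cycle through 1 and any one further point of each. As $s$ is odd, (G1) shows that the $c_i$ generate $\mathrm{Alt}(W)$.

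Put $J=H_1$. For $z\in J$ and $0\le j<s$, label the point $g_i^j(z)$ by $(c_i^j(1),z)$. Each $g_i$ maps $(w,z)$ to $(c_i(w),z)$ and fixes all unlabelled points. Thus the $g_i$ generate the required subgroup. ∎

*Proof of Theorem 5.4 (ii).* We may assume $\varepsilon<1$. The elements of $G$ that fix all pigeons form a group of order at least
$$|G|/(n+1)!\ge (n!)^\varepsilon/(n+1)\ge n^{\varepsilon n/2}.$$
Lemma 5.5 identifies the holes with $(W\times J)\cup F$, where $|W|\ge n^{\varepsilon/10}$, so that every $G$-invariant extension is $W$-symmetric. Now apply Lemma 3.3, counting $E_u$ in the symmetric part, and then Theorem 5.1 to the schema of Example 2.1(b). The length is $\Omega(2^{|W|^\delta}/n^2)$, so any positive $c<\varepsilon\delta/10$ works. ∎

By Example 2.1(c), part (i) also shows that the hypothesis of Theorem 5.1 cannot be replaced by the existence of an infinite stable model.

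### 5.3 Symmetry Separates Extended Resolution from Extended ASP Tableaux

For tree-like refutations, an infinite model does suffice.

**Theorem 5.6.** Let $\Pi$ be a fixed schema such that $\Pi[V]$ is satisfiable for some infinite $V$. For $|W|=n$, every tree-like refutation of $\Pi[W]$ with a $W$-symmetric extension $E$ has length $2^{\Omega(\sqrt{n\log n})}$.

*Proof.* Let $n$ be large and $k=\lceil\sqrt{n/\log n}\,\rceil$. Since $\binom n{k+1}=2^{\Omega(\sqrt{n\log n})}$, we may assume $|E|<\binom n{k+1}$. Then Section 4 applies with $N=n$.

For a gate $q$, define $[q]_\alpha=1$ iff some condition $\theta\supseteq\alpha|_{X(q)}$ of size at most $n/2$ decides $q$ as 1. This satisfies (1).

We claim that no $\gamma$ with $|\gamma|\le n/4$ falsifies an axiom. By Lemma 4.3, only (A5) needs attention. Suppose that $\gamma$ falsifies such an axiom, and extend it to cover the gate $q$, keeping its size at most $n/3$. It then decides $q$ as $1-[q]_\gamma$.

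- If $[q]_\gamma=0$, the choice $\theta=\gamma$ contradicts the definition of $[q]_\gamma$.
- If $[q]_\gamma=1$, apply Lemma 4.2 to $\gamma$ and a witness $\theta$. By Lemma 4.4(i), the resulting condition decides $q$ both as 0 and as 1. This contradicts Lemma 4.4(ii).

Next, suppose that $\gamma$ falsifies a clause $C$ of the refutation and $|\gamma|+jk\le n/4$. We show by induction on the derivation of $C$ that it has at least $2^j$ leaves. This is clear for $j=0$, so let $j\ge1$. By the claim, $C$ is a resolvent on some variable $x$.

If $\gamma$ falsifies $x$ or $\neg x$, then it falsifies a premise, and the induction hypothesis applies with the same $j$. Otherwise, $\gamma$ has two extensions by at most $k$ pairs that cover $x$ and give it opposite values. They falsify the two premises, whose derivations thus have at least $2^{j-1}$ leaves each.

Taking $C$ and $\gamma$ empty gives at least $2^{\lfloor n/(4k)\rfloor}$ leaves. ∎

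**Corollary 5.7.** With $\Delta_n$-invariant extensions, $\mathrm{PHP}^{n+1}_n$ has refutations of polynomial length, but all its Extended ASP Tableaux proofs have length $2^{\Omega(\sqrt{n\log n})}$.

*Proof.* The upper bound is Theorem 5.4(i). For the lower bound, turn the tableau into a tree-like refutation, apply Lemma 3.3, and use Theorem 5.6 with the schema of Example 2.1(c). ∎

Järvisalo and Oikarinen simulate Extended Resolution by adding rules that list the clauses of a proof in sequence. Corollary 5.7 shows that every polynomial simulation must in some cases break symmetries that the original extension respects.

## 6 Conclusions

When a program of small width is unsatisfiable only because it has slightly too many or too few interchangeable objects, stratified redundant rules that treat those objects alike cannot give it short resolution refutations. Recursion, non-recursive aggregates, and constantly many layers of unrestricted rules on top do not change this. A systematic method for adding useful redundancy to such programs must therefore make choices that the symmetries of the problem do not determine. For the pigeonhole program, identifying the holes with $n$ of the pigeons is enough for Resolution, although not for tableaux.

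The results do not bound unrestricted Extended Resolution, and they do not cover symmetry-breaking constraints or arithmetic reasoning across several aggregates. We have not optimized the exponent in Theorem 5.1. Two questions remain: how large the difference between $|V|$ and $|W|$ may be, and exactly which subgroups of $\Gamma_n$ admit invariant extensions with short refutations.
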